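# Mixtures of Smoothed Entropies Are Optimal Submodular Surrogates for Sublinear Spectral Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a submodular function can imitate a spectral measure of feature diversity. Let $f_-$ and $f_+$ be continuous non-negative functions that vanish at zero and grow sublinearly, and let $C_S$ be the Gram matrix of a set $S$ of unit-norm features. We prove that every feature family has a submodular function between $\operatorname{tr}f_-(C_S)$ and $\operatorname{tr}f_+(C_S)$ if and only if a single mixture of the functions $\ln(1+\lambda/t)$ lies between $f_-$ and $f_+$. Thus arbitrary submodular functions, even ones tailored to the data, give no worst-case gain over mixtures of the smoothed entropy regularizers of Das, Dasgupta and Kumar. No constant is lost, so we obtain an exact formula for the distance of a sublinear spectral regularizer from submodularity. For the smoothed inverse-eigenvalue regularizer on $n$ features, with smoothing constant $e^{-n^{1/10}}\le\delta\le1$, we show that this distance is $(1+o(1))\ln(n/\delta)/\ln\ln(n/\delta)$.

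## 1 Introduction

A regression model is easier to interpret, and less sensitive to noise, when its features are far from linearly dependent. Das, Dasgupta and Kumar [7] encourage this by adding a spectral regularizer $\sum_i f(\lambda_i(C_S))$ to the regression objective. Their algorithms need the regularizer to be submodular, which restricts the choice of $f$. In particular, their perturbation analysis leads to $-\sum_i1/\lambda_i(C_S)$, which is not submodular. They use related submodular functions in its place, such as the smoothed differential entropy and the generalized rank.

In this paper we ask whether better replacements exist. The algorithms of [7] accept any non-negative submodular function, so a replacement does not have to be spectral. It could use matroid ranks, coverage functions or kernels, and it could be designed for each data set with unlimited computation. Knowing which spectral functions are submodular does not limit these possibilities.

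We show that this freedom gives no worst-case advantage when the target is non-negative, continuous, zero at the origin and sublinear. Whatever spectral upper and lower bounds of this kind can always be met by some submodular function can also be met by one fixed mixture of smoothed entropies.

We make three contributions.

(i) We prove this sandwich theorem, with no concavity or monotonicity assumption (Theorem 9). It also shows that whenever the bounds cannot be met, a single determinant inequality certifies the failure.

(ii) We deduce an exact formula for the best multiplicative approximation (Corollary 10), and evaluate it for a class of regularizers (Theorem 11). For instance, suppose the smoothed inverse-eigenvalue term is added to the smoothed entropy, with any positive weight. An optimal submodular imitation of the sum is again a rescaled smoothed entropy, with a smaller smoothing constant.

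(iii) We construct small instances on which the smoothed inverse-eigenvalue regularizer is far from every submodular function (Theorem 12). For $e^{-n^{1/10}}\le\delta\le1$, the lower bound matches a smoothed entropy up to a factor $1+o(1)$. At the lower end of this range it is polynomial in $n$.

These results concern pointwise approximation of the regularizer. They use no complexity assumption, and they do not assert hardness of optimization.

## 2 Related work

Friedland and Gaubert [8] and Audenaert, Hiai and Petz [2] proved that $\operatorname{tr}f(C_S)$ is submodular when $f'$ is operator antitone. This is the tool used in [7]. The converse is stated by Bilmes, Bhatt and Das [5], who credit Lewin and Sabin [10]. Pascoe [12] characterized the same functions by a four-matrix trace inequality. These are the closest results to ours. They all start from a function that is already a trace, whereas we start from unrelated set functions, one for each data set, and must produce a trace from them.

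Failure of submodularity is known for $-1/\lambda$, by an example of Ando in [2], and for $\lambda/(\lambda+\delta)$ [3]. Bilmes et al. [5] give weak submodularity bounds for further spectral functions. Gupta, Pequito and Bogdan [9] compare the marginal gains of the inverse trace with those of the log-determinant. The effective dimension is also known to be within a logarithmic factor of a log-determinant [6], and the easy half of Theorem 12 is a tuned form of that comparison. These results do not bound the distance to arbitrary submodular functions. Polynomial lower bounds on that distance are known for general fractionally subadditive functions [4], with examples that are not spectral.

Our proofs borrow three ideas. The first is to take conditionally independent copies, as in the information inequalities of Zhang and Yeung [14]. The second is to condition until a mutual information becomes small, as in Raghavendra and Tan [13]. The third is to restrict a string to sets with small overlaps, as in the generator of Nisan and Wigderson [11].

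## 3 Preliminaries

A *feature family* is a finite indexed family of real unit vectors, with repetitions allowed. We write $C$ for its Gram matrix and $C_S$ for the principal submatrix on $S$. Thus $\operatorname{tr}f(C_S)=\sum_if(\lambda_i(C_S))$, which is $0$ for $S=\emptyset$. A set function $g$ is *submodular* if $g(S)+g(T)\ge g(S\cup T)+g(S\cap T)$ for all $S,T$.

We call $f:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous, $f(0)=0$, and $f(\lambda)=o(\lambda)$ as $\lambda\to\infty$.

**Definition 1 (Surrogates and distortion)** *An $(f_-,f_+)$-surrogate for a feature family is a submodular function $g$ such that*
$$\operatorname{tr}f_-(C_S)\le g(S)\le\operatorname{tr}f_+(C_S)\quad\text{for all }S.$$
*The pair $(f_-,f_+)$ is* feasible *if every feature family has such a surrogate. The* distortion *$D(f)$ is the infimum of the $D$ for which $(f,Df)$ is feasible, and is $\infty$ if there is none. We define $D_n(f)$ in the same way, using families of at most $n$ features.*

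For continuous $f_\pm$, nothing changes if $C$ is required to be non-singular. Indeed, a limit of surrogates for $(1-\epsilon)C+\epsilon I$ as $\epsilon\to0$ is a surrogate for $C$.

**Definition 2 (Entropy mixture)** *An entropy mixture is a finite-valued function*
$$h(\lambda)=\int_{(0,\infty)}\ln(1+\lambda/t)\,d\mu(t),$$
*where $\mu$ is a non-negative measure.*

For such $h$, the function $\operatorname{tr}h(C_S)$ is monotone and submodular, because each $\ln\det(I+C_S/t)$ is. A point mass at $\delta$ gives the smoothed differential entropy of [7], up to scaling and an affine function of $|S|$. A density proportional to $t^{\alpha-1}$ gives their generalized rank $\lambda^\alpha$ for $0<\alpha<1$.

We say that a function $H$ on positive semidefinite matrices has the *four-point property* if
$$H(P+A)+H(P+B)\ge H(P)+H(P+A+B)\tag{1}$$
whenever $A,B\succeq0$ and all four arguments lie in its domain. We use two known facts.

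**Theorem 3 (from [12, Theorem 4.2] and [1, Theorem 3.1])**

*(a) Let $h$ be continuous on $(0,\infty)$. If $\operatorname{tr}h$ has the four-point property on positive definite Hermitian matrices of every size, then $h$ is differentiable and $h'$ is operator antitone. That is, $0\prec A\preceq B$ implies $h'(A)\succeq h'(B)$.*

*(b) Every non-negative operator antitone function on $(0,\infty)$ has the form $c+\int_{[0,\infty)}(\lambda+t)^{-1}d\mu(t)$, where $c\ge0$ and $\mu$ is a non-negative measure.*

In (a) it suffices to check real symmetric matrices. Passing to the real representation of a Hermitian matrix preserves sums and order, and doubles each eigenvalue's multiplicity.

We write $\operatorname{Lim}$ for the limit of a bounded sequence along a fixed non-principal ultrafilter. It is linear, preserves inequalities, and ignores finitely many terms.

### 3.1 Robustness to perturbations

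Suppose the target is observed with Gaussian noise of variance $\sigma^2$. The expected squared error of the least-squares coefficients is $\sigma^2\operatorname{tr}C_S^{-1}$. Under a Gaussian prior of variance $\sigma^2/\delta$, the error of the posterior mean is $\sigma^2\operatorname{tr}(C_S+\delta I)^{-1}$. Put $\varphi_\delta(\lambda)=\lambda/(\lambda+\delta)$. Then
$$\operatorname{tr}\varphi_\delta(C_S)=|S|-\delta\sum_i\frac1{\delta+\lambda_i(C_S)}.$$
This quantity is known as the *effective dimension*. It is the inverse-eigenvalue regularizer of [7], smoothed in the same way as their entropy and normalized so that a zero eigenvalue contributes nothing.

## 4 The sandwich theorem

In this section we turn an arbitrary collection of surrogates into an entropy mixture. We first make the surrogates invariant under rotations (Lemma 4). We then measure the marginal value of a block of vectors given many copies that share part of it (Lemmas 5 and 6). The main step shows that this value has the four-point property as a function of the unshared part (Lemma 7). Finally we make it a trace (Lemma 8) and combine the steps (Theorem 9).

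Until Theorem 9, fix a feasible pair of admissible functions $(f_-,f_+)$ and an integer $\tau\ge2$. A *configuration* is a finite indexed family of vectors of squared norm $\tau$.

Every configuration has a surrogate. To see this, replace each vector $v$ by $\tau$ copies of $v/\sqrt\tau$, and evaluate a surrogate of the resulting feature family on whole groups of copies. This preserves submodularity and the non-zero Gram eigenvalues of every subfamily.

**Lemma 4** *There is a function $G$ on configurations with the following properties.*

*(a) $G(V)$ depends only on the Gram matrix $V^TV$, and not on the order of the vectors.*

*(b) $\operatorname{tr}f_-(V^TV)\le G(V)\le\operatorname{tr}f_+(V^TV)$.*

*(c) For each $V$, the function $S\mapsto G(V_S)$ is submodular and monotone.*

**Proof.** Fix $r$, and let $\Sigma$ be the sphere of radius $\sqrt\tau$ in $\mathbb R^r$. By uniform continuity, there are a finite set $\Sigma_0\subset\Sigma$ and a Borel map $\rho:\Sigma\to\Sigma_0$ such that applying $\rho$ to a family of at most $r$ vectors changes each trace in (b) by at most $1/r$. Let $g$ be a surrogate for the configuration indexed by $\Sigma_0\times[r]$ in which $(y,j)$ is the vector $y$.

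Given $V=(v_1,\dots,v_d)$ with $d\le r$, realize it in $\mathbb R^r$ and set
$$G_r(V)=\mathbb E\,g\big(\{(\rho(Ov_i),\pi(i)):i\in[d]\}\big).$$
Here $O$ is a Haar-random orthogonal matrix and $\pi:[d]\to[r]$ is an independent uniform injection. Then $G_r$ satisfies (a), and satisfies (b) up to an error $1/r$. The $d$ elements in the display are distinct, and a restriction of a uniform injection is uniform. So $S\mapsto G_r(V_S)$ is an average of submodular functions. Put $G=\operatorname{Lim}_rG_r$.

It remains to prove monotonicity. If adding a vector to some configuration lowered $G$ by $\epsilon>0$, then adding $N$ copies of it would lower $G$ by at least $N\epsilon$. For large $N$ this contradicts $G\ge0$. ∎

We denote concatenation of configurations by commas, and write $G(V\mid Q)=G(V,Q)-G(Q)$. A *block* is a matrix $V$ with $d$ columns and $V^TV=\tau I$. For a $d\times d$ matrix $0\preceq A\preceq\tau I$, an *$A$-sunflower* is a sequence of blocks with
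$$V_i^TV_j=\tau I-A\qquad(i\ne j).$$
One is obtained by taking $V_j=W+E_j$, where $W^TW=\tau I-A$, $E_j^TE_j=A$, and the column spaces of $W,E_1,E_2,\dots$ are mutually orthogonal. Let $a_N(A)$ be the value of $G$ on an $A$-sunflower with $N$ blocks.

**Lemma 5** *The limits*
$$H(A)=\lim_N\big(a_{N+1}(A)-a_N(A)\big)=\lim_N a_N(A)/N$$
*exist and agree. Moreover, $\operatorname{tr}f_-(A)\le H(A)\le\operatorname{tr}f_+(A)$.*

**Proof.** By Lemma 4, the increments are non-negative and non-increasing. This gives the first claim.

The Gram matrix of the sunflower is $I_N\otimes A+J_N\otimes(\tau I-A)$, where $J_N$ is the all-ones matrix. Its spectrum consists of $N-1$ copies of the spectrum of $A$ and $d$ further eigenvalues in $[0,N\tau]$. By admissibility, the latter contribute $o(N)$ to both traces in Lemma 4(b). Divide by $N$ and take the limit. ∎

**Lemma 6** *Let $Q$ be a configuration and let $V=W+E$ be a block. If the columns of $E$ are orthogonal to those of $W$ and of $Q$, then $G(V\mid Q)\ge H(E^TE)$.*

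**Proof.** Place isometric copies $E_1,\dots,E_N$ of $E$ in new, mutually orthogonal subspaces, and put $V_j=W+E_j$. Each $(V_j,Q)$ has the same Gram matrix as $(V,Q)$, and the $V_j$ form an $E^TE$-sunflower. By Lemma 4,
$$N\,G(V\mid Q)\ge G(V_1,\dots,V_N\mid Q)\ge a_N(E^TE)-G(Q).$$
Divide by $N$ and let $N\to\infty$. ∎

The next lemma converts submodularity in the set of vectors into an inequality for sums of Gram matrices.

**Lemma 7** *For every $d$, the function $H$ has the four-point property on the $d\times d$ matrices between $0$ and $\tau I$.*

**Proof.** Let $P,A,B\succeq0$ with $P+A+B\preceq\tau I$, and fix $N$. For $p\ge0$ and $j\in[N]$, choose matrices with $d$ columns, mutually orthogonal column spaces, and the following Gram matrices.

| Matrix | $W$ | $E$ | $Y_p$ | $Y'_p$ | $E_{p,j}$ | $E'_{p,j}$ |
|---|---|---|---|---|---|---|
| Gram matrix | $\tau I-P-A-B$ | $P$ | $A$ | $B$ | $P+B$ | $P+A$ |

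Define a block $V$ and configurations $R_p,R'_p,Q_p$ by
$$V=W+Y_0+Y'_0+E,\qquad Q_p=(R_1,R'_1,\dots,R_p,R'_p),$$
$$R_p=(W+Y_p+E_{p,j})_{j\in[N]},\qquad R'_p=(W+Y'_p+E'_{p,j})_{j\in[N]}.$$

We first show that $R_0$ and $R'_0$ become nearly independent given $Q_p$. The sequence $u_p=G(R_0\mid Q_p)$ is non-negative and non-increasing, so $u_p-u_{p+1}\to0$. The configurations $(R_0,R'_0,Q_p)$ and $(R_0,R'_{p+1},Q_p)$ have the same Gram matrix. Hence
$$G(R_0\mid R'_0,Q_p)=G(R_0\mid R'_{p+1},Q_p)\ge u_{p+1}.\tag{2}$$

Now apply submodularity to $(V,R_0,Q_p)$ and $(V,R'_0,Q_p)$, and subtract $G(R_0,Q_p)+G(R'_0,Q_p)$ from both sides. This gives
$$\begin{aligned}G(V\mid R_0,Q_p)+G(V\mid R'_0,Q_p)\ge{}&G(V\mid R_0,R'_0,Q_p)+G(V\mid Q_p)\\&+G(R_0\mid R'_0,Q_p)-G(R_0\mid Q_p).\end{aligned}$$
Removing $Q_p$ from the conditions on the left can only increase that side. On the right, Lemma 6 with unshared part $E$ bounds the first term below by $H(P)$. With unshared part $Y_0+Y'_0+E$, it bounds the second term below by $H(P+A+B)$. By (2), the last two terms sum to at least $u_{p+1}-u_p$. Letting $p\to\infty$, we obtain
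$$G(V\mid R_0)+G(V\mid R'_0)\ge H(P)+H(P+A+B).$$

Finally, $(V,R_0)$ is a $(P+B)$-sunflower and $(V,R'_0)$ is a $(P+A)$-sunflower, each with $N+1$ blocks. Let $N\to\infty$ and apply Lemma 5. ∎

**Lemma 8** *There is a function $h_\tau$ on $[0,\tau-1]$ with $f_-\le h_\tau\le f_+$ such that $\operatorname{tr}h_\tau$ has the four-point property on matrices of every size between $0$ and $(\tau-1)I$.*

**Proof.** We first check that $H$ is continuous in the interior of its domain, so that it can be integrated. On $r\times r$ matrices it takes values in a bounded interval $[0,c]$. Suppose that $\Delta\succeq0$ and that $A\pm m\Delta$ lie in the domain. By (1), the sequence $H(A+j\Delta)$, $-m\le j\le m$, is concave. Hence $|H(A+\Delta)-H(A)|\le c/m$.

If $\|A-A'\|_2=\eta$, then $A+\eta I$ exceeds both $A$ and $A'$ by positive semidefinite matrices of norm at most $2\eta$. When both spectra lie in $[\epsilon,\tau-\epsilon]$, we may take $m=\lfloor\epsilon/(2\eta)\rfloor$ and get $|H(A)-H(A')|\le2c/m$ for small $\eta$. This proves continuity.

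Next we remove the dependence on eigenvectors. Choose $0<\epsilon_r\le1/2$ so that $|f_\pm(\lambda+\epsilon_r)-f_\pm(\lambda)|\le r^{-2}$ on $[0,\tau]$. For $0\preceq A\preceq(\tau-1)I$, put
$$\Phi(A)=\operatorname{Lim}_r\ \mathbb E\,H\big(O(A\oplus0)O^T+\epsilon_rI\big),$$
where $A$ is padded to size $r$ and $O$ is Haar-random. The function $\Phi$ depends only on the non-zero eigenvalues of $A$, lies between $\operatorname{tr}f_-(A)$ and $\operatorname{tr}f_+(A)$, and has the four-point property.

For block-diagonal matrices, (1) says that adding a direct summand gains less when more summands are present. So $\Phi(A^{\oplus j})$ is concave in $j$, and
$$\Psi(A)=\lim_j\Phi(A^{\oplus j})/j$$
exists. It inherits the three properties of $\Phi$, and also satisfies $\Psi(A\oplus A)=2\Psi(A)$.

We claim that $\Psi$ is additive. Write $\psi(i,j)=\Psi(A^{\oplus i}\oplus B^{\oplus j})$. Diminishing gains give
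$$\psi(1,1)=\psi(2,2)-\psi(1,1)\le[\psi(1,1)-\psi(0,1)]+[\psi(1,1)-\psi(1,0)].$$
Thus $\psi(1,1)\ge\psi(1,0)+\psi(0,1)$. The reverse inequality is (1) with $P=0$. Therefore $\Psi=\operatorname{tr}h_\tau$, where $h_\tau$ is the restriction of $\Psi$ to $1\times1$ matrices. ∎

**Theorem 9 (Sandwich theorem)** *For admissible $f_-$ and $f_+$, the following are equivalent.*

*(i) Every feature family has an $(f_-,f_+)$-surrogate.*

*(ii) Some entropy mixture $h$ satisfies $f_-\le h\le f_+$ on $[0,\infty)$.*

*(iii) $\operatorname{tr}f_-(B)\le\operatorname{tr}f_+(A)$ for all positive semidefinite $A,B$, of any sizes, such that $\det(I+sB)\le\det(I+sA)$ for every $s>0$.*

**Proof.** Condition (ii) gives (i) with $g(S)=\operatorname{tr}h(C_S)$. It gives (iii) by integrating the logarithm of the determinant inequality.

*(i) implies (ii).* Put $h=\operatorname{Lim}_\tau h_\tau$, with $h_\tau$ from Lemma 8. Then $f_-\le h\le f_+$, and $\operatorname{tr}h$ has the four-point property on all real positive semidefinite matrices. In particular $h$ is midpoint concave. Since it is locally bounded, it is concave and continuous on $(0,\infty)$. Since it is also non-negative, it is non-decreasing.

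Theorem 3 now gives $h'(\lambda)=c+\int_{[0,\infty)}(\lambda+t)^{-1}d\mu(t)$. The bounds $0\le h\le f_+$ imply $h(0+)=0$ and $h(\lambda)=o(\lambda)$. These force $\mu(\{0\})=0$ and $c=0$. Integrating from $0$ shows that $h$ is an entropy mixture.

*(iii) implies (ii).* For $\lambda>0$, put
$$\kappa_t(\lambda)=\frac{\ln(1+\lambda/t)}{\ln(1+1/t)},\qquad\kappa_0(\lambda)=1,\qquad\kappa_\infty(\lambda)=\lambda.$$
This is continuous in $t\in[0,\infty]$. Fix a finite set $\Lambda\subset(0,\infty)$ containing $1$. As $\nu$ ranges over the finite non-negative measures on $[0,\infty]$, the vectors $(\int\kappa_t(\lambda)\,d\nu(t))_{\lambda\in\Lambda}$ form a convex cone. The cone is closed, by weak compactness and because the coordinate $\lambda=1$ is the mass of $\nu$.

Suppose the cone misses the box $\prod_{\lambda\in\Lambda}[f_-(\lambda),f_+(\lambda)]$, which is non-empty by (iii). Separation gives real weights $w_\lambda$, with positive and negative parts $w^\pm_\lambda$, such that
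$$\sum_\lambda w_\lambda\kappa_t(\lambda)\ge0\ \text{ for all }t,\qquad\sum_\lambda w_\lambda^+f_+(\lambda)<\sum_\lambda w_\lambda^-f_-(\lambda).$$
Both inequalities survive a small increase in the weights. So we may take the weights to be rational, and then integral. Let $A$ and $B$ be diagonal matrices containing $\lambda$ with multiplicities $w^+_\lambda$ and $w^-_\lambda$, respectively. They violate (iii).

Hence for every $\Lambda$, some $\nu$ of mass at most $f_+(1)$ satisfies $f_-\le\int\kappa_t\,d\nu\le f_+$ on $\Lambda$. By weak compactness, one $\nu$ does so on all of $(0,\infty)$. Admissibility of $f_+$ excludes atoms at $0$ and $\infty$, so $\int\kappa_t\,d\nu$ is an entropy mixture. ∎

The growth assumption cannot simply be dropped. For $f_-(\lambda)=\sqrt\lambda$ and $f_+(\lambda)=\lambda$, the function $g(S)=|S|$ is always a surrogate, although $f_->f_+$ on $(0,1)$.

## 5 Spectral regularizers for diversity

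We now apply Theorem 9 to particular regularizers. Taking the pair $(f,Df)$ immediately gives the following.

**Corollary 10** *If $f$ is admissible and positive on $(0,\infty)$, then*
$$\begin{aligned}D(f)&=\inf\{D: f\le h\le Df\text{ for some entropy mixture }h\}\\&=\sup\Big\{\frac{\operatorname{tr}f(B)}{\operatorname{tr}f(A)}:\ A,B\succeq0,\ A\ne0,\ \det(I+sB)\le\det(I+sA)\ \forall s>0\Big\}.\end{aligned}$$

### 5.1 Optimality of the smoothed differential entropy

For many targets, a single smoothing constant is already optimal.

**Theorem 11** *Let $f$ be admissible and positive on $(0,\infty)$. Suppose that $f(\lambda)/\lambda\to a$ as $\lambda\to0$ and $f(\lambda)/\ln\lambda\to b$ as $\lambda\to\infty$, with $0<a,b<\infty$. Put $h_0(\lambda)=b\ln(1+a\lambda/b)$. Then*
$$D(f)\ge\sup_{\lambda>0}f(\lambda)/h_0(\lambda).$$
*If $f\ge h_0$, equality holds, and a multiple of $\operatorname{tr}h_0(C_S)$ attains it.*

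**Proof.** Let $f\le h\le Df$, where $h$ is an entropy mixture whose measure $\mu$ has mass $M$. Fatou's lemma at $0$ and at $\infty$ gives $\int t^{-1}d\mu\le Da$ and $M\le Db$. By Jensen's inequality,
$$f(\lambda)\le h(\lambda)\le M\ln(1+Da\lambda/M)\le Dh_0(\lambda).$$
The last step uses that $M\ln(1+x/M)$ increases with $M$. Corollary 10 now gives the lower bound. If $f\ge h_0$ and $D^*=\sup f/h_0$, then $f\le D^*h_0\le D^*f$. ∎

Consider the combination of the two robustness criteria of [7],
$$f(\lambda)=\ln(1+\lambda/\delta)+c\,\varphi_\delta(\lambda),\qquad c>0.$$
Here
$$h_0(\lambda)=\ln\big(1+(1+c)\lambda/\delta\big)=\ln(1+\lambda/\delta)+\ln\big(1+c\,\varphi_\delta(\lambda)\big)\le f(\lambda).$$
Therefore
$$D(f)=\max_{y>0}\frac{\ln(1+y)+cy/(1+y)}{\ln(1+(1+c)y)}.$$
So the best a submodular function can do about the inverse-eigenvalue term, in the worst case, is to replace $\delta$ by $\delta/(1+c)$ and rescale.

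As a second example, let $f(\lambda)=\lambda$ for $\lambda\le1$ and $f(\lambda)=1+\ln\lambda$ otherwise. Like an entropy mixture, this function is increasing, concave in $\lambda$ and convex in $\ln\lambda$. Nevertheless, its distortion is exactly $\max_{\lambda\ge1}(1+\ln\lambda)/\ln(1+\lambda)\approx1.542$.

### 5.2 Inverse-eigenvalue regularizer

Every non-zero entropy mixture is unbounded, so Corollary 10 gives $D(\varphi_\delta)=\infty$. The proof of Theorem 9 does not bound the number of features needed to exhibit a given distortion. We now give a direct construction that does.

**Theorem 12** *Let $L=\ln(n/\delta)$. As $n\to\infty$, uniformly over $e^{-n^{1/10}}\le\delta\le1$,*
$$D_n(\varphi_\delta)=(1+o(1))\frac{L}{\ln L}.$$
*The upper bound is attained by a rescaled smoothed entropy with smoothing constant $\delta(\ln L)/L$. In particular, for $\delta=e^{-n^{1/10}}$ the distortion is $(10+o(1))n^{1/10}/\ln n$.*

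**Proof.** *Upper bound.* Put $s=L/\ln L$ and $h(\lambda)=\ln(1+s\lambda/\delta)/\ln(1+s)$. Every eigenvalue is at most $n$, so it suffices to consider $y=\lambda/\delta\in(0,e^L]$. There
$$\ln(1+s)\le(1+1/y)\ln(1+sy)\le L+\ln(1+s)+s.$$
The left inequality is clear for $y\ge1$, and follows from $\ln(1+sy)\ge y\ln(1+s)$ for $y\le1$. The right one uses $\ln(1+sy)/y\le s$. Dividing by $\ln(1+s)$ gives $1\le h/\varphi_\delta\le(1+o(1))L/\ln L$.

*Parameters for the lower bound.* Fix $\epsilon\in(0,1)$ and set
$$m=\lfloor(1-\epsilon)L/\ln L\rfloor,\quad a=\lceil\ln m\rceil,\quad K=1+a\sqrt m,\quad q=\lfloor4.5\log_2m\rfloor.$$
For independent uniform $q$-subsets $T,T'$ of $[2q]$,
$$\mathbb E\,2^{-|T\setminus T'|}=\binom{2q}{q}^{-1}\sum_u\binom qu^22^{-u}\le(2q+1)\Big(\frac{(1+2^{-1/2})^2}{4}\Big)^q\le(2q+1)2^{-0.45q}.$$
The first inequality bounds a sum of squares by the square of the sum. The result is $O(m^{-2.025}\log m)$. So we can fix $q$-subsets $T_1,\dots,T_m$ such that the numbers
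$$\eta_\ell=\sum_{j<\ell}2^{-|T_\ell\setminus T_j|}\quad\text{satisfy}\quad\sum_{\ell=1}^m\eta_\ell=o(1).$$

*The vectors.* Take orthonormal vectors $e_{\ell,z}$ for $\ell\in[m]$ and $z\in\{0,1\}^{T_\ell}$. For $(\ell,x)\in\Omega=[m]\times\{0,1\}^{2q}$, define
$$v_{\ell,x}=Kv_{\ell-1,x}+\sqrt a\,e_{\ell,x|_{T_\ell}},\qquad v_{0,x}=0.$$
Their squared norms are at most $aK^{2m}$. For $S\subseteq\Omega$, let $M_S$ be the Gram matrix of the corresponding vectors, and put $F(S)=\operatorname{tr}\varphi_1(M_S)$. The function $F$ is monotone, and $F(S)\le\operatorname{rank}M_S$.

*The features.* Put $n_0=a|\Omega|\le am^{10}$. For large $n$ we have $L\le2n^{1/10}$, and hence $n_0=O(n/(\ln L)^9)\le n$. Let $\tau=\lfloor n/n_0\rfloor$ and $\rho=\tau/\delta\ge e^L/(2n_0)$. For large $n$,
$$\ln(2n_0aK^{2m})=(1+o(1))\,m\ln m\le L,$$
so $\rho\ge aK^{2m}$.

Take $a$ copies $(v^{(i)}_\omega)_{\omega\in\Omega}$ of the vector family in mutually orthogonal spaces, and a unit vector $u$ orthogonal to all of them. Our features are the unit vectors
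$$\rho^{-1/2}v^{(i)}_\omega+\big(1-\|v_\omega\|_2^2/\rho\big)^{1/2}u\qquad(\omega\in\Omega,\ i\in[a]),$$
each repeated $\tau$ times. There are at most $n$ of them.

Let $\hat S$ consist of all features attached to elements of $S\subseteq\Omega$. The non-zero spectrum of $C_{\hat S}$ is that of $\delta M_S^{\oplus a}$ plus a positive semidefinite matrix of rank at most one. Since $\varphi_\delta$ increases from $0$ to $1$, interlacing gives
$$aF(S)\le\operatorname{tr}\varphi_\delta(C_{\hat S})\le aF(S)+1.$$
If $g_0$ is a $(\varphi_\delta,D\varphi_\delta)$-surrogate, then $g(S)=g_0(\hat S)/a$ is submodular, $g(\emptyset)=0$, and
$$F(S)\le g(S)\le D\big(F(S)+1/a\big).\tag{3}$$

*Each chain has small total gain.* Let
$$\Delta(\ell,x)=g([\ell]\times\{x\})-g([\ell-1]\times\{x\}).$$
Fix $x$, let $V$ have columns $v_{1,x},\dots,v_{m,x}$, and let $U$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. The columns of $V(I-KU)$ are orthogonal and have squared norm $a$. So the eigenvalues of $V^TV$ are $a/\sigma^2$, where $\sigma$ runs over the singular values of $I-KU$.

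The matrix $KU$ has $m-1$ singular values equal to $K$. By Weyl's inequality, $I-KU$ has $m-1$ singular values at least $K-1=a\sqrt m$. Thus all but one of the eigenvalues of $V^TV$ are at most $1/(am)$, and $F([m]\times\{x\})\le1+1/a$. By (3),
$$\sum_{\ell=1}^m\Delta(\ell,x)\le D(1+2/a).\tag{4}$$

*Each level has large average gain.* Fix $\ell$, and let $Q\subset\{0,1\}^{2q}$ be a subcube obtained by fixing all coordinates outside $T_\ell$. For $x\in Q$, the $2^q$ vectors $e_{\ell,x|_{T_\ell}}$ are distinct and orthogonal to all lower levels. Hence $M_{\{\ell\}\times Q}\succeq aI$, and
$$F([\ell]\times Q)\ge2^q\,\frac a{a+1}.$$
For $j<\ell$, the restriction $x|_{T_j}$ takes only $2^{|T_j\cap T_\ell|}$ values on $Q$. So the vectors indexed by $[\ell-1]\times Q$ span at most $2^q\eta_\ell$ dimensions. Submodularity and (3) give
$$\sum_{x\in Q}\Delta(\ell,x)\ge g([\ell]\times Q)-g([\ell-1]\times Q)\ge2^q\frac a{a+1}-D(2^q\eta_\ell+1).$$

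For each $\ell$, these subcubes partition $\{0,1\}^{2q}$. Average over $x$, sum over $\ell$, and compare with (4):
$$D\Big(1+\frac2a+\sum_\ell\eta_\ell+m2^{-q}\Big)\ge\frac{ma}{a+1}.$$
The bracket is $1+o(1)$, so $D\ge(1-o(1))m$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

## 6 Conclusions

We showed that mixtures of smoothed entropies are worst-case optimal, among all submodular functions, as surrogates for admissible spectral regularizers. This gives an exact formula for the distortion, and a separate construction gives its asymptotic value for the effective dimension when $e^{-n^{1/10}}\le\delta\le1$.

Three questions remain. Our sandwich theorem does not cover targets of superlinear magnitude, such as the spectral variance of [7]. It does not cover surrogates that only have a positive submodularity ratio. Finally, we do not know the growth rate of $\sup_\delta D_n(\varphi_\delta)$, and we do not claim that the exponent $1/10$ is optimal.
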